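# LEARNING FROM INSTANCE-DEPENDENT COMPLEMENTARY LABELS WITHOUT A MODEL OF THE ANNOTATOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In complementary label learning (CLL), every training instance carries one class that it does not belong to. Instance-dependent CLL (IDCLL) supposes that annotators prefer to name classes of low relevance to the instance. We ask whether this preference alone makes the ground-truth classifier learnable. The annotator is otherwise arbitrary and unknown, and may never name a plausible class. We answer the question for Gaussian features and linear logits with well-spread unit prototypes. With a fixed number of classes, the classifier is not identifiable. With many classes, it can be learned efficiently: once the sample size $n$ exceeds a polynomial in the dimension and the number of classes $K$, a polynomial-time algorithm attains error $O((\log\log n)^6/\log n)$. We also prove that every learner has worst-case error $\Omega(1/\log n)$. Both bounds hold up to $n=\exp(K^c)$. The algorithm reweights the data toward instances on which many pairs of predicted logits are nearly tied. An annotator can conceal the order of any one such pair, but not of a chain of pairs that spans all the logits.

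## 1 INTRODUCTION

Exact labels are expensive, especially when there are many classes. Complementary label learning (Ishida et al., 2017) lowers this cost by asking the annotator only to rule out one class. Most of its theory assumes that this class is drawn uniformly, or from a transition matrix that depends only on the ground-truth label (Yu et al., 2018).

Anonymous (n.d.) argued that the choice depends on the instance, and introduced IDCLL. Allowing for the ties present in that paper's "Min$k$" mechanism, its premise reads:

*Of two classes, the one less relevant to the instance is at least as likely to be named.*

That paper shows experimentally that standard losses deteriorate in this setting, and proposes a one-versus-rest loss. Its estimation error bound concerns the complementary risk. It leaves open whether any method can recover the ground-truth classifier from this premise.

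There is reason for doubt. The premise lets the annotator split the ranking of the classes at one place and name a random class below the split. The place may change with the instance. By splitting at a wide gap, the annotator avoids comparing nearly tied classes, and these are the comparisons that locate decision boundaries. Moreover, each label reveals only one random class below an unobserved split.

We show that a large label space removes this obstacle. With many classes, there are rare instances whose logits have no wide gap anywhere. We determine how rare they are and show how a learner can exploit them without knowing the true logits. The contributions are at three levels:

- **Identifiability level:** The premise does not identify the classifier for any fixed $K\ge3$ (Proposition 1), but the ambiguity vanishes as $K$ grows.
- **Methodology level:** One polynomial-time algorithm learns from every annotator who satisfies the premise. It uses no ground-truth labels and estimates no transition matrix (Theorem 2).
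- **Optimality level:** The minimax error is $1/\log n$ up to a power of $\log\log n$, and the algorithm attains it (Theorem 1 and Corollary 1).

## 2 RELATED WORK

**Complementary label learning** Risk estimators and surrogate losses are known for uniform labels (Ishida et al., 2017; Chou et al., 2020), class-dependent transitions (Yu et al., 2018) and labels selected completely at random (Wang et al., 2024). Gao & Zhang (2021) model the complementary-label probabilities as a specified function of the class posterior. Mai et al. (2026) scale CLL to many classes by designing the collection protocol, and their analysis assumes an instance-independent transition. We assume no form for the mechanism, and no lower bound on the probability of naming a given wrong class.

**Rank-order models** With the sign reversed, the premise is a weak form of the rank-order property in discrete choice (Manski, 1975; Fox, 2007; see Khan et al., 2026, on partial identification). Identity (2) below underlies maximum score estimation in that literature. The usual strict form makes every pair of classes informative at almost every instance. Here the annotator decides which pairs are informative.

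**Linear classifiers with label noise** Each pair of classes poses a halfspace problem with Massart noise of rate up to $1/2$. For Gaussian features, Diakonikolas et al. (2022) obtain excess risk $\epsilon$ in time $2^{\mathrm{poly}(1/\epsilon)}d^{O(\log(1/\epsilon))}$, and prove a $d^{\Omega(\log(1/\epsilon))}$ statistical query lower bound. At this noise rate, small excess risk need not locate the halfspace. Recent polynomial-time multiclass learners (Diakonikolas et al., 2026a;b) give guarantees when few ordinary labels are corrupted.

We borrow three devices from this area: localization near the current boundary (Awasthi et al., 2017; Diakonikolas et al., 2020), reweighted constraints as a separation oracle (Chen et al., 2020), and division by the current margin (Chandrasekaran et al., 2024). The new ingredient is simultaneous localization on a chain of ties.

## 3 PRELIMINARIES

An instance is $x\sim N(0,I_d)$. An unknown matrix $W\in\mathbb R^{K\times d}$ with rows $w_j$ gives the true logits $u=Wx$, which measure relevance. The ground-truth label is $y=\arg\max_j u_j$, and the error of a classifier $f$ is $\Pr(f(x)\ne y)$. The learner sees $n$ independent pairs $(x,\bar y)$ with $\Pr(\bar y=j\mid x)=p_j(x)$.

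We write $\varphi$, $\Phi$ and $\bar\Phi$ for the standard normal density, distribution function and tail, and put $\tau=\sqrt{2\log K}$. Fix a constant $\kappa\ge2$.

**Assumption 1 (Prototypes).** *The rows of $W$ are unit vectors, $\|W\|_{\rm op}\le\kappa$, and $|\langle w_i,w_j\rangle|\le1-1/\kappa$ for $i\neq j$.*

This covers orthonormal prototypes and the regular simplex of neural collapse (Papyan et al., 2020). It also covers, with high probability, independent uniform unit vectors when $d\ge K$. The logits are almost surely distinct.

## 4 IDCLL WITH AN UNKNOWN ANNOTATOR

### 4.1 GENERATION PROCESS

**Assumption 2 (Monotone annotator).** *For almost every $x$, $u_i>u_j$ implies $p_i(x)\le p_j(x)$, and $p_y(x)\le(1-1/\kappa)/K$.*

The second condition says that the ground-truth label is named less often than by chance. It holds in particular if that label is never named. The function $p$ may depend on all of $x$ and need not be continuous. Examples include uniform labels, the exponential selection rule of Anonymous (n.d.), and "Min$k$" for every $k<K$.

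Let $S_k(x)$ be the set of the $k$ least relevant classes, so that "Min$k$" is the uniform distribution on $S_k$. Taking successive differences of the sorted probabilities gives

$$p(x)=\sum_{k=1}^{K}\lambda_k(x)\,\mathrm{Unif}(S_k(x)),\qquad \lambda_k\ge0,\qquad \sum_{k<K}\lambda_k=1-Kp_y\ge\frac1\kappa. \tag{1}$$

Thus a monotone annotator is an instance-dependent mixture of "Min$k$" mechanisms and pure noise.

### 4.2 LIMITS OF THE ASSUMPTION

**Proposition 1.** *For every $K\ge3$ and $d\ge K$, there are two matrices with orthonormal rows whose classifiers differ with positive probability, and one annotator that is monotone for both.*

**Theorem 1.** *There are absolute constants $c,K_0>0$ with the following property. Let $K\ge K_0$, $d\ge2K$ and $3\le n\le\exp(K^{1/4})$. For every learner, there are a matrix $W$ with orthonormal rows and a monotone annotator with $p_y=0$ for which the error is at least $c/\log n$ with probability at least $1/4$.*

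The hard annotators use "Min$k$" with $k$ depending on $x$. The bound persists if strict monotonicity is required.

**Remark 1.** The prototypes must be normalized. Suppose they are orthogonal and the annotator names a uniformly random class with negative logit. Outside an event of probability $2^{1-K}$, this rule is monotone for every positive rescaling of the rows, although rescaling changes the classifier.

## 5 METHODOLOGY

### 5.1 CHAINS OF TIED LOGITS

Let $A$ be a candidate matrix with rows $a_j$ and logits $g=Ax$. Let $\hat a_j=a_j/\|a_j\|$, with a fixed unit vector used when $a_j=0$. Let $\alpha_j$ be the angle between $\hat a_j$ and $w_j$. We measure distance by the mean angle between corresponding rows, so that $\mathrm{dist}(A,W)=K^{-1}\sum_j\alpha_j$.

With $e_i$ the standard basis vectors of $\mathbb R^K$, put $b_{ij}=(\mathbb 1\{\bar y=j\}-\mathbb 1\{\bar y=i\})(e_i-e_j)$. Monotonicity gives

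$$\mathbb E[\langle b_{ij},u\rangle\mid x]=|p_i-p_j|\,|u_i-u_j|. \tag{2}$$

An *update* is a matrix $G=\mathbb E[b\,x^\top]$, where $b$ is a nonnegative combination of the $b_{ij}$. Its coefficients may depend on $x$ and on the learner's randomness, but not on $\bar y$. Then $\langle G,W\rangle=\mathbb E\langle b,u\rangle\ge0$ and $\langle G,A\rangle=\mathbb E\langle b,g\rangle$. We call $\langle G,W-A\rangle$ the *progress* of $G$.

A pair that is tied under $A$ but not under $W$ gives progress unless the annotator makes $p_i=p_j$. The following condition prevents the annotator from doing so for all pairs in a list.

**Definition 1 (Cover).** *The span of a pair $(i,j)$ is the closed interval with endpoints $u_i,u_j$. A list of pairs $\delta$-covers $u$ if its spans of length at least $\delta$ have union $[\min_l u_l,\max_l u_l]$.*

**Lemma 1.** *Let $r_{ij}=\#\{l:u_l\le\max(u_i,u_j)\}$. If a list $\delta$-covers $u$, then the sum of $r_{ij}|p_i-p_j||u_i-u_j|$ over the list is at least $\delta/\kappa$.*

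### 5.2 THE ALGORITHM

Given an accuracy parameter $\varepsilon$, set

$$L=\log(1/\varepsilon),\qquad\theta=\varepsilon/\tau,\qquad\gamma=1/(100\kappa^2).$$

A row is *short* if $\|a_j\|<\varepsilon^2$. It is *rough* if it is short or $\alpha_j>\gamma$. A coarse update $G_{\rm co}$, defined in Appendix B.2, handles candidates with many rough rows. The main component is the fine update, which we now define.

Partition the rows that are not short into *groups* according to the interval $[s,(1+\varepsilon^7)s)$ containing their norm, where $s=\varepsilon^2(1+\varepsilon^7)^i$ and $i\ge0$. Consider each group $J$ with $|J|\ge\varepsilon^{11}K$, and each multiple $\alpha$ of $\varepsilon^4$ in $[\theta/3,2\gamma]$. The number $\alpha$ is a guess for the angular error in $J$. With $q=5000$ and $C_1=4200q+10$, put

$$D=\alpha^2\tau^2,\qquad h=\alpha^2\tau+4\alpha\sqrt L,\qquad \omega=\frac{\theta}{60L},$$

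$$T=\tau-98\alpha^2\tau+\frac{(C_1+1)L}{\tau},\qquad \eta=e^{-49D}\varepsilon^{C_1+80}.$$

The *inner levels* are the points of $\omega\mathbb Z\cap[-T,T]$. The *end levels* are $\pm(T+mh/q)$ for integers $-3q\le m\le101q$. Each level $t$ has a lower cell $[t,t+\eta]$ and an upper cell $[t+2\eta,t+3\eta]$. List all cells as $I_1,\dots,I_M$. Cells of different levels may overlap.

Given $x$, put $z_j=g_j/s$ for $j\in J$. Let $N_m=\#\{j\in J:z_j\in I_m\}$, and let $\mu_m=\mathbb EN_m$, which is computable from $A$. Independently for each cell, draw a class $j_m$ uniformly from those it contains. Call the tuple *admissible* if $|\langle\hat a_{j_m},\hat a_{j_{m'}}\rangle|\le K^{-\gamma}$ for all $m\ne m'$. Set $\Omega=\prod_m N_m/\mu_m$ if the tuple is admissible and

$$1\le N_m\le\mu_m+\sqrt{\varepsilon^{-13}\mu_m}+\varepsilon^{-13}\quad\text{for all }m. \tag{3}$$

Otherwise the example has weight $\Omega=0$.

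At level $t$, let $i$ and $j$ be the classes drawn from the lower and upper cells. Let $F_t=\{l\in J:z_l\le t-\eta\}$, and define

$$b_t=\frac{(|F_t|+1)\,b_{ij}}{g_j-g_i}+\sum_{l\in F_t}\frac{b_{il}}{g_i-g_l}.$$

The first term gives a large weight to the nearly tied pair. The second term offsets its correlation with the current logits:

$$\langle b_t,g\rangle=\mathbb 1\{\bar y\in F_t\cup\{i\}\}-(|F_t|+1)\mathbb 1\{\bar y=j\}\le1. \tag{4}$$

The fine update is

$$G_{\rm fi}=\varepsilon^{17}\sum_{J,\alpha}\mathbb E\Big[\Omega\sum_tb_t\,x^\top\Big].$$

The algorithm starts at $A=0$. In each round, it estimates $G_{\rm co}+G_{\rm fi}$ from fresh examples, takes a small step in that direction, and clips the singular values at $\kappa$. It returns an iterate that is within distance $2\theta$ of more than half of the iterates, and predicts $\arg\max_j\langle\hat a_j,x\rangle$. Appendix B.5 gives the step size and the number of rounds.

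### 5.3 THEORETICAL ANALYSIS

In this section, Assumptions 1 and 2 hold, $K\ge K_0$, and $K^{-c}\le\varepsilon\le1/\tau$. The positive constants $c,C,K_0$ depend only on $\kappa$. An update has *cost* $B$ if its Frobenius norm is at most $B$ and it can be estimated to Frobenius error $\zeta$, with probability $1-\zeta$, using $\mathrm{poly}(B/\zeta)$ examples and arithmetic operations.

**Lemma 2.** *Let $\|A\|_{\rm op}\le\kappa$. The coarse update has cost $(dK)^C$ and progress at least $-1$. Its progress is at least $20$ if more than $3K^{3/4}$ rows are rough.*

**Lemma 3.** *Let $\|A\|_{\rm op}\le\kappa$. The fine update has cost $(dK)^C\exp(CL^3/\varepsilon)$ and progress at least $-1$. Its progress is at least $20$ if at most $3K^{3/4}$ rows are rough and $\mathrm{dist}(A,W)>\theta$.*

**Lemma 4.** *If $\mathrm{dist}(A,W)\le3\theta$, then $\arg\max_j\langle\hat a_j,x\rangle$ has error at most $C\varepsilon L^{5/2}$.*

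These lemmas yield the main result.

**Theorem 2.** *For every $W$ satisfying Assumption 1 and every monotone annotator, the algorithm uses at most*

$$(dK)^C\exp\!\big(C\varepsilon^{-1}\log^3(1/\varepsilon)\big)$$

*examples and operations. With probability at least $0.99$, its output has error at most $C\varepsilon\log^{5/2}(1/\varepsilon)$.*

**Corollary 1.** *Let $(dK)^{C}\le n\le\exp(K^c)$. From $n$ complementary labels, a polynomial-time learner attains error at most*

$$C\,\frac{(\log\log n)^6}{\log n}$$

*with probability at least $0.99$, against every monotone annotator. For $d\ge2K$, no learner can guarantee error below $c/\log n$ with that probability.*

In particular, polynomially many examples suffice for an error that tends to zero as $K\to\infty$.

## 6 CONCLUSION

In the Gaussian prototype model, a preference for less relevant classes is by itself enough for efficient learning when there are many classes. The price of knowing nothing else about the annotator is a logarithmic rate.

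The result has three limitations. First, it concerns Gaussian features and linear logits. Second, the constants are very large, so the algorithm establishes tractability and is not a practical method. Third, a power of $\log\log n$ separates the two bounds, and the lower bound does not exclude faster rates for a particular mechanism such as "Min$k$" with fixed $k$.

## REFERENCES

Anonymous. Rethinking one-vs-the-rest loss for instance-dependent complementary label learning. Manuscript under review, n.d.

P. Awasthi, M.-F. Balcan, and P. M. Long. The power of localization for efficiently learning linear separators with noise. Journal of the ACM, 2017.

G. Chandrasekaran, V. Kontonis, K. Stavropoulos, and K. Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. NeurIPS, 2024.

S. Chen, F. Koehler, A. Moitra, and M. Yau. Classification under misspecification: Halfspaces, generalized linear models, and evolvability. NeurIPS, 2020.

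W.-K. Chen, N. Dafnis, and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. Advances in Mathematics, 2015.

Y.-T. Chou, G. Niu, H.-T. Lin, and M. Sugiyama. Unbiased risk estimators can mislead: A case study of learning with complementary labels. ICML, 2020.

I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis. Learning halfspaces with Massart noise under structured distributions. COLT, 2020.

I. Diakonikolas, D. M. Kane, V. Kontonis, C. Tzamos, and N. Zarifis. Learning general halfspaces with general Massart noise under the Gaussian distribution. STOC, 2022.

I. Diakonikolas, G. Iakovidis, and M. Ma. Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428, 2026a.

I. Diakonikolas, D. M. Kane, and M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026b.

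J. T. Fox. Semiparametric estimation of multinomial discrete-choice models using a subset of choices. RAND Journal of Economics, 2007.

Y. Gao and M.-L. Zhang. Discriminative complementary-label learning with weighted loss. ICML, 2021.

T. Ishida, G. Niu, W. Hu, and M. Sugiyama. Learning from complementary labels. NeurIPS, 2017.

S. Khan, T. Komarova, and D. Nekipelov. Random set quantile estimation of partially identified discrete response models. arXiv:2606.02200, 2026.

C. G. Khatri. On certain inequalities for normal distributions and their applications to simultaneous confidence bounds. Annals of Mathematical Statistics, 1967.

T.-H. Mai, C.-K. Chiang, H.-H. Shih, G. Niu, M. Sugiyama, and H.-T. Lin. Embracing biased transition matrices for complementary-label learning with many classes. arXiv:2605.15586, 2026.

C. F. Manski. Maximum score estimation of the stochastic utility model of choice. Journal of Econometrics, 1975.

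V. Papyan, X. Y. Han, and D. L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. PNAS, 2020.

Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. Journal of the American Statistical Association, 1967.

W. Wang, T. Ishida, Y.-J. Zhang, G. Niu, and M. Sugiyama. Learning with complementary labels revisited: The selected-completely-at-random setting is more practical. ICML, 2024.

X. Yu, T. Liu, M. Gong, and D. Tao. Learning with biased complementary labels. ECCV, 2018.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

# APPENDIX

Appendix A fixes conventions and collects three tools. Appendix B proves the upper bound, and Appendix C proves the lower bounds.

## A CONVENTIONS AND TOOLS

In Appendix B, $C$ depends only on $\kappa$ and may change from line to line. We take $c$ small in terms of $\kappa$, so that each of the finitely many fixed powers of $1/\varepsilon$ used below is at most $K^{\gamma/100}$. We then take $K_0$ large. Terms $o(1)$ tend to zero uniformly as $K\to\infty$. Note that $\varepsilon=o(1)$, $\tau\le1/\varepsilon$, $\theta\ge\varepsilon^2$ and $L\le c\tau^2/2$.

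**Counts.** Let $v_j$ be centered jointly Gaussian variables whose correlation matrix has operator norm at most $\nu$. Theorem 1(i) of Chen et al. (2015) gives $\mathbb E\prod_jf_j(v_j)\le\prod_j(\mathbb Ef_j(v_j)^\nu)^{1/\nu}$ for measurable $f_j\ge0$. Hence a count $N=\sum_j\mathbb 1\{v_j\in B_j\}$ with mean $\mu$ satisfies $\mathbb Ee^{\lambda N/\nu}\le\exp(\mu(e^\lambda-1)/\nu)$ for all real $\lambda$. The Poisson Chernoff bounds then give, for $a>0$,

$$\Pr(N\ge\mu+\sqrt{2\nu\mu a}+\nu a)\le e^{-a},\qquad\Pr(N\le\mu-\sqrt{2\nu\mu a})\le e^{-a}. \tag{5}$$

We may take $\nu=\kappa^2$ for the true logits, and $\nu=\kappa^2\varepsilon^{-4}$ for the logits of the rows of $A$ that are not short.

**Shifts.** For a symmetric convex set $B$ and a symmetric slab $S$, the Gaussian measure satisfies $\Pr(B\cap S)\ge\Pr(B)\Pr(S)$ (Khatri, 1967; Šidák, 1967). Let $\mathcal T$ be a symmetric convex set that is invariant under translation by $v$. Adding one slab at a time shows that $Z=\mathcal T\cap\{\|Wx\|_\infty\le2\tau\}$ has probability at least $\Pr(\mathcal T)/2$. Since $Z$ is symmetric, $\Pr(Z+v)=e^{-\|v\|^2/2}\mathbb E[\mathbb 1_Z\cosh\langle v,x\rangle]$. Therefore

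$$\Pr\big(\|u-Wv\|_\infty\le2\tau\mid\mathcal T\big)\ge\tfrac12e^{-\|v\|^2/2}. \tag{6}$$

**Scattered tuples.** Associate with class $j$ the vector $w_j$, and also $\hat a_j$ if its row is not short. Call two classes *adjacent* if a vector of one and a vector of the other have inner product exceeding $K^{-\gamma}$ in absolute value. By the operator norm bounds, every class has at most $4\kappa^2\varepsilon^{-4}K^{2\gamma}\le K^{3\gamma}$ neighbors.

A tuple is *scattered* if its members are at pairwise graph distance at least 3. Every other class is then adjacent to at most one member. A ball of radius 2 contains at most $K^{7\gamma}$ classes. So any set of at least $\sqrt K$ classes contains a scattered tuple of any fixed length.

## B PROOFS OF THE UPPER BOUND

### B.1 PROOF OF LEMMA 1

*Proof.* By (1), $|p_i-p_j|$ is the sum of $\lambda_k/k$ over those $k$ for which $S_k$ contains exactly one of $i,j$. Fix $k<K$ and a point strictly between the $k$-th and $(k+1)$-th smallest logits. Some span of length at least $\delta$ contains this point. Its pair is separated by $S_k$ and has $r_{ij}\ge k$. So the index $k$ contributes at least $\lambda_k\delta$. Sum over $k<K$. □

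### B.2 PROOF OF LEMMA 2

*Proof.* Call a rough row that is not short *oblique* if $\alpha_j<\pi-\gamma$, and *reversed* otherwise. We construct three updates, one for each kind of rough row. Their progress is always at least $0$, $-1$ and $0$, respectively. Each has progress at least $21$ when more than $K^{3/4}$ rows are of its kind. Their sum is $G_{\rm co}$.

**Short rows.** Let $J$ be the set of short rows. If $|J|\le K^{3/4}$, use the zero update. Otherwise take $b=\sum_{i<j\in J}b_{ij}$.

Let $\mathcal E$ be the event that at least $|J|/8$ classes in $J$ have $u_j\ge1$, at least $|J|/8$ have $u_j\le-1$, and all have $|g_j|\le1/16$. By (5) and $\varepsilon^{-4}\ge4\log^2K$, its complement has probability smaller than any power of $1/K$. By Cauchy–Schwarz, so is the absolute contribution of that complement to the progress.

On $\mathcal E$, the mean of $|u_j-t|$ over $J$ is at least $1/4$ for every $t$. Suppose a threshold $t$ splits $J$ into two nonempty parts with mean logits $m_-<t<m_+$. The mean of $|u_i-u_j|$ over the separated pairs is $(m_+-t)+(t-m_-)$, which is at least the mean of $|u_j-t|$. By (1),

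$$\sum_{i<j\in J}|p_i-p_j|\big(|u_i-u_j|-|g_i-g_j|\big)\ge\frac18\sum_{i<j\in J}|p_i-p_j|.$$

Choose a scattered pair $i,j\in J$, and apply (6) with $\mathcal T=\mathbb R^d$ and $v=10\kappa\tau(w_i-w_j)$. With probability at least $K^{-C}$, class $i$ has the largest logit and class $j$ the smallest. In that case $p_j-p_i\ge1/(\kappa K)$. The progress is therefore at least $K^{-C}$, and we rescale by a fixed power of $K$.

**Oblique rows.** Let $N=\lceil2/\sin^2\gamma\rceil$ and $\lambda=2/N$. Let $\eta_0$ be a fixed negative power of $K$, chosen below. For every list of $2N+1$ pairs $(i_m,j_m)$, indexed by $-N\le m\le N$, let

$$\mathcal T=\{|g_{i_m}-g_{j_m}|\le\eta_0\text{ for all }m\}.$$

The slab inequality gives $\Pr(\mathcal T)\ge(\eta_0/(4\kappa))^{2N+1}$. Let $G$ be the average of $\eta_0^{-1}\mathbb E[b_{i_mj_m}x^\top\mid\mathcal T]$ over all lists and all $m$. Then $\langle G,A\rangle\le1$.

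Suppose more than $K^{3/4}$ rows are oblique. At least $\sqrt K$ of them lie in one group, with parameter $s$, and have angles within $\varepsilon^4$ of one another. Choose a scattered list from these rows. Put $t_m=m/N$. Put $t_m'=t_m-\lambda$ for $m\ge0$, and $t'_m=t_m+\lambda$ for $m<0$.

For $i=i_m$, let $v_i=t_mw_i$. For $j=j_m$, let $v_j\in\mathrm{span}(w_j,\hat a_j)$ satisfy $\langle w_j,v_j\rangle=t'_m$ and $\langle\hat a_j,v_j\rangle=t_m\cos\alpha_j$. Then

$$\|v_j\|^2=t_m'^2+\lambda^2\cot^2\alpha_j\le1-2\lambda+\lambda^2/\sin^2\gamma\le1-\lambda.$$

The sum of all these vectors has inner product $o(1)$ with each $(a_{i_m}-a_{j_m})/s$. The latter vectors have Gram matrix $2I+o(1)$. So a change of norm $o(1)$ turns the sum into a vector $v$ orthogonal to all of them, with $\|v\|\le C$.

We have $\langle w_{i_m},v\rangle=t_m+o(1)$ and $\langle w_{j_m},v\rangle=t'_m+o(1)$. Any other class $l$ is adjacent to at most one member, so

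$$|\langle w_l,v\rangle|\le\max(1-1/N,\,1-1/\kappa)+o(1).$$

The intervals between $t_m$ and $t'_m$ cover $[-1,1]$ with overlaps of length at least $\lambda/2$. Hence, for a large constant $C_0$, the list $1$-covers every $u$ with $\|u-C_0\tau Wv\|_\infty\le2\tau$.

By (6), this event has probability at least $K^{-C}$ given $\mathcal T$, with $C$ independent of $\eta_0$. There are $K^{4N+2}$ lists, each contributing a nonnegative amount to $\langle G,W\rangle$. Lemma 1, with $r_{ij}\le K$, gives $\langle G,W\rangle\ge K^{-C}/\eta_0$. Choose $\eta_0$ so that this is at least $22$.

**Reversed rows.** Let $R=20\kappa\tau$. For distinct rows $i,j$ that are not short, let $\mathcal T_{ij}$ be the event that both $\langle\hat a_i,x\rangle$ and $-\langle\hat a_j,x\rangle$ lie in $[R,R+1]$. Put

$$G_{ij}=\mathbb E[\mathbb 1_{\mathcal T_{ij}}b_{ij}x^\top],\qquad G=\sum_{i,j}\big(-\langle G_{ij},A\rangle\big)_+G_{ij}.$$

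The progress of $G$ is at least $\sum_{i,j}(-\langle G_{ij},A\rangle)_+^2$.

Suppose $i,j$ is a scattered pair of reversed rows. Then $\Pr(\mathcal T_{ij})\ge K^{-C}$. Condition on the two inner products, with values allowed by $\mathcal T_{ij}$. The mean of $x$ is within $2\gamma R+3$ of $R(w_j-w_i)$, and its covariance is at most $I$. With probability at least $1-2K^{-3}$, all true logits are within $2\tau$ of their conditional means. Class $j$ then has the largest logit and class $i$ the smallest, so $p_i-p_j\ge1/(\kappa K)$.

The difference $g_i-g_j$ is fixed by the conditioning and is at least $2\varepsilon^2R$. Thus $\langle G_{ij},A\rangle\le-K^{-C}$, and we again rescale by a fixed power of $K$.

All three updates are built from polynomially many expectations with polynomially bounded coefficients. Every conditioning event has probability at least $K^{-C}$. Sample means and Chebyshev's inequality give the stated cost. □

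### B.3 PROOF OF LEMMA 3

*Proof.* Put $\beta=e^{-D}\varepsilon^{C_1}$. For every $(J,\alpha)$, the definitions give $T\ge\tau/2$, $h\le\tau/10$, and $|t|\le(1+1/(4\kappa))\tau$ at every level $t$. They also give

$$M\le\varepsilon^{-4},\qquad K^{-1}\le\eta\le\varepsilon^6,\qquad \beta\ge K^{-\gamma/2},\qquad \min(\omega,h/q)\ge\varepsilon^3,$$

$$\tau h\le3D+2L,\qquad(h/\alpha)^2\le2D+32L. \tag{7}$$

**Step 1: the reweighted distribution.** For $\mathbf j\in J^M$, let $H_{\mathbf j}=\{z_{j_m}\in I_m\text{ for all }m\}$. If $\mathbf j$ is admissible, the covariance of $(z_{j_m})_m$ is $I+O(\varepsilon^7)$ in operator norm. On $\prod_mI_m$, its density therefore equals the standard normal density up to a factor $\exp(O(\varepsilon^7M\tau^2))=1+o(1)$. Applying the same estimate to each $\mu_m$ gives

$$\Pr(H_{\mathbf j})=(1+o(1))\,|J|^{-M}\prod_m\mu_m,\qquad \Pr(H_{\mathbf j})\ge K^{-6M}\ge e^{-3\varepsilon^{-6}}. \tag{8}$$

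Let $\mathbf P$ be the following law. Draw $\mathbf j$ uniformly from $J^M$ and, if it is admissible, draw $x$ conditioned on $H_{\mathbf j}$. Given $x$, the algorithm draws each tuple for which $H_{\mathbf j}$ holds with probability $1/\prod_mN_m$. So (8) implies, for $f\ge0$,

$$\mathbb E[\Omega f(x,\mathbf j)]=(1+o(1))\,\mathbf E\big[f(x,\mathbf j);\ \mathbf j\text{ is admissible and (3) holds}\big]. \tag{9}$$

In particular, $\mathbb E\Omega\le2$. There are at most $\varepsilon^{-8}$ groups, $\varepsilon^{-4}$ guesses and $\varepsilon^{-4}/2$ levels. By (4), $\langle G_{\rm fi},A\rangle\le1$, so the progress is at least $-1$.

**Step 2: the cost.** A cell at level $t$ has $\mu_m\ge\varepsilon^{12}\eta\,e^{(\tau^2-t^2)/2}$. At an inner level,

$$\tau-|t|=98\alpha^2\tau+(T-|t|)-(C_1+1)L/\tau,$$

and $(\tau+|t|)/2\in[\tau/2,3\tau/2]$. Hence $(\tau^2-t^2)/2\ge49D+\tau(T-|t|)/2-CL$, which gives

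$$\mu_m\ge\varepsilon^Ce^{\tau(T-|t|)/2}.$$

We bound the factors $N_m/\mu_m$ of $\Omega$ using (3).

- A cell with $\mu_m\ge\varepsilon^{-21}$ contributes at most $1+2\varepsilon^4$. These factors have product at most $e^2$.
- Any other inner cell has $T-|t|\le CL/\tau$. There are $O(L^2/\varepsilon)$ such cells, and each contributes at most $\varepsilon^{-C}$.
- There are $O(1)$ end cells, and each contributes at most $K^C$.

Thus $\Omega\le K^C\exp(CL^3/\varepsilon)$. Every denominator in $b_t$ is at least $\varepsilon^2\eta$. Sample means therefore give the stated cost.

**Step 3: the right group and guess.** Now assume that at most $3K^{3/4}$ rows are rough and that $\mathrm{dist}(A,W)>\theta$. At most $2\varepsilon^3K$ rows are short or lie in groups of size below $\varepsilon^{11}K$. So some group $J$ with $|J|\ge\varepsilon^{11}K$ has mean angle at least $\theta/2$.

Sort its angles into bins $[i\varepsilon^4,(i+1)\varepsilon^4)$. Take the highest bin that contains at least $\varepsilon^{10}|J|$ rows. Let $J^*$ be the set of these rows, let $\alpha$ be the upper endpoint of the bin, and let $J^\circ=\{j\in J:\alpha_j<\alpha\}$.

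Then $|J\setminus J^\circ|\le4\varepsilon^6|J|$, so the mean angle on $J^\circ$ is at least $\theta/3$. Since $|J^*|>3K^{3/4}$, some row of $J^*$ is not rough. Hence $\theta/3\le\alpha\le2\gamma$, and the algorithm uses this $(J,\alpha)$. All other choices contribute nonnegatively to $\langle G_{\rm fi},W\rangle$.

**Step 4: independent approximations to the true logits.** Under $\mathbf P$, the tuple fails to be scattered with probability at most $M^2K^{7\gamma}/|J|\le K^{-1/2}$. Fix a scattered tuple, which is in particular admissible. Let $V$ have rows $\hat a_{j_m}$, and let $t_m$ be the level of $I_m$.

On $H_{\mathbf j}$, the vector $\zeta=Vx$ satisfies $\zeta_m=t_m+O(\varepsilon^6)$. Given $\zeta$, the instance is Gaussian with mean $V^\top(VV^\top)^{-1}\zeta$ and covariance $I-V^\top(VV^\top)^{-1}V$. Since $\|VV^\top-I\|_{\rm op}\le MK^{-\gamma}$, every class $l$ satisfies

$$\mathbb E[u_l\mid\zeta]=\sum_m\zeta_m\langle w_l,\hat a_{j_m}\rangle+O(K^{-\gamma/2}),\qquad\mathrm{Var}(u_l\mid\zeta)\le1. \tag{10}$$

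The conditional covariance $\Sigma$ of $(u_{j_m})_m$ is within $O(MK^{-\gamma})$ of $\Sigma_0=\mathrm{diag}(\sin^2\alpha_{j_m})$ in operator norm. Realize these logits as their conditional mean plus $\Sigma^{1/2}\xi$, where $\xi\sim N(0,I_M)$ is independent of $(\mathbf j,\zeta)$. For every tuple, scattered or not, define

$$U_m=t_m\cos\alpha_{j_m}+\xi_m\sin\alpha_{j_m}.$$

The pairs $(j_m,\xi_m)$ are independent and identically distributed. The standard inequality $\|\Sigma^{1/2}-\Sigma_0^{1/2}\|_{\rm op}\le\|\Sigma-\Sigma_0\|_{\rm op}^{1/2}$ and (10) give

$$\max_m|u_{j_m}-U_m|\le\varepsilon^5\quad\text{if }\mathbf j\text{ is scattered and }\|\xi\|_\infty\le\tau. \tag{11}$$

**Step 5: the inner pairs cover the middle.** With probability $1-o(1)$, all inner members lie in $J^\circ$. Condition on this event. Fix $v\in\omega\mathbb Z$ with $|v|\le T-2h$. For the pair at an inner level $t$, denote the angles by $\alpha',\alpha''$ and the Gaussian variables by $\xi',\xi''$. Put

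$$t'=\frac{v-\xi'\sin\alpha'}{\cos\alpha'},\qquad t''=\frac{v-\xi''\sin\alpha''}{\cos\alpha''}.$$

On the event $\mathcal B=\{|\xi'|,|\xi''|\le4\sqrt L\}$, both numbers are within $2h$ of $v$, and hence lie in $[-T,T]$. Say that the level *succeeds* if $\mathcal B$ holds and $t$ lies between $t'$ and $t''$, at distance at least $4\omega$ from each. Its two values $U$ then lie on opposite sides of $v$, each at distance at least $2\omega$.

The joint law of $(t',t'',\mathbb 1_{\mathcal B})$ does not depend on the level. So the success probabilities sum to at least

$$\frac{\mathbb E[|t'-t''|\mathbb 1_{\mathcal B}]}{\omega}-9\ \ge\ \frac{\mathbb E[|\xi'|\mathbb 1_{\mathcal B}]\;\mathbb E\tan\alpha'}{\omega}-9\ \ge\ \frac{\theta}{6\omega}-9\ \ge\ 9L.$$

The first inequality uses the symmetry of $\xi'$. By independence, all levels fail with probability at most $\varepsilon^9$. There are at most $\varepsilon^{-4}$ choices of $v$.

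Let $\mathcal E_1$ be the event that all inner members lie in $J^\circ$ and have $|\xi_m|\le4\sqrt L$, and that every $v$ has a successful level. A union bound gives $\mathbf P(\mathcal E_1)=1-o(1)$.

**Step 6: the end pairs cover the extremes.** Let $\mathcal E_2$ be the event that all end members lie in $J^*$ and that, at each end level $t$, the two values $U$ lie respectively in

$$t\cos\alpha-[h/q,\,1.1h/q]\qquad\text{and}\qquad t\cos\alpha+[h/q,\,1.1h/q].$$

For $j\in J^*$, we have $\sin\alpha_j\in[\alpha/2,\alpha]$ and $|t(\cos\alpha_j-\cos\alpha)|\le0.1h/q$. Given membership in $J^*$, each interval condition therefore has probability at least $(0.1/q)\exp(-3h^2/(q\alpha)^2)$.

There are at most $420q$ end members. By (7),

$$\mathbf P(\mathcal E_2)\ge(0.1\varepsilon^{10}/q)^{420q}\exp\!\big(-1260(2D+32L)/q\big)\ge\beta.$$

The events $\mathcal E_1$ and $\mathcal E_2$ are independent, and together they imply $\|\xi\|_\infty\le\tau$.

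Suppose both hold and the tuple is scattered. By (11), inner spans of length at least $2\omega$ cover $[-T+2h,T-2h]$. Consecutive end spans on the same side overlap, and $|t\cos\alpha-t|\le h$ at every level. So the spans of length at least $\varepsilon^3$ form one interval that contains

$$[-T-100h,\ T+100h]. \tag{12}$$

This interval contains the logit of every member: end members are endpoints of its spans, and inner members have $|u_j|\le T+2h$. Also, both members at any level $t$ have logits at most $t+3h$.

**Step 7: the remaining classes.** Fix a scattered tuple with members in $J^\circ$. Note that

$$T+100h\ge\tau+2\alpha^2\tau+(C_1+1)L/\tau.$$

By (10), a nonmember adjacent to no member has conditional mean at most $1/\tau$ in absolute value. The probability that any such logit leaves (12) is at most

$$2K\exp\!\big(-(T+100h-1/\tau)^2/2\big)\le6e^{-2D}\varepsilon^{C_1+1}\le6\varepsilon\beta.$$

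There are at most $MK^{3\gamma}$ other nonmembers. Each is adjacent to exactly one member, so its conditional mean has absolute value at most

$$\Big(1-\frac1\kappa+2\gamma\Big)\Big(1+\frac1{4\kappa}\Big)\tau+o(1)\le\Big(1-\frac1{2\kappa}\Big)\tau.$$

Each leaves (12) with probability at most $2K^{-1/(4\kappa^2)}=2K^{-25\gamma}$. Their total contribution is at most $K^{-\gamma}=o(\beta)$.

**Step 8: the weights and the progress.** Let $R_t=\#\{l:u_l\le t+3h\}$. Apply (5) with $a=\varepsilon^{-8}$ to all the counts $N_m$, $|F_t|$ and $R_t$. Except with probability $4Me^{-\varepsilon^{-8}}$, each is within $\sqrt{\varepsilon^{-13}\mu}+\varepsilon^{-13}$ of its mean $\mu$. By (8), the exceptional probability is at most $1/K$ even after conditioning on $H_{\mathbf j}$.

Outside this exception, (3) holds, and each count lies between $\mu/2-2\varepsilon^{-13}$ and $2\mu+2\varepsilon^{-13}$. We have $\mathbb ER_t=K\Phi(t+3h)$ and $\mathbb E|F_t|\ge\varepsilon^{11}K\Phi(t-h)$. Since $(\log\Phi)'(v)\le|v|+1$, (7) gives

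$$\Phi(t+3h)\le e^{16\tau h}\Phi(t-h)\le e^{48D}\varepsilon^{-32}\Phi(t-h).$$

It follows that

$$|F_t|+1\ge e^{-48D}\varepsilon^{57}R_t. \tag{13}$$

By Steps 4–8, the following hold together with $\mathbf P$-probability at least $\beta/2$. The tuple is admissible, (3) and (13) hold, the pairs $\varepsilon^3$-cover $u$, and the pair at level $t$ has $r_{ij}\le R_t$. Each pair also has $g_j-g_i\le3\kappa\eta$. Combining (2), Lemma 1 and (9), we obtain

$$\langle G_{\rm fi},W\rangle\ge\varepsilon^{17}\cdot\frac\beta4\cdot\frac{e^{-48D}\varepsilon^{57}}{3\kappa\eta}\cdot\frac{\varepsilon^3}{\kappa}=\frac{\varepsilon^{-3}}{12\kappa^2}\ge21.$$

Since $\langle G_{\rm fi},A\rangle\le1$, the progress is at least $20$. □

### B.4 PROOF OF LEMMA 4

*Proof.* Write $z_j=\langle\hat a_j,x\rangle$. Define $t$ by $K\bar\Phi(t)=2\kappa^2L$, and let $t'=t-2/\tau$. Then $t\le\tau$ and $t=(1-o(1))\tau$. We use the bound $\bar\Phi(v-a)\le e^{2\tau a}\bar\Phi(v)$, valid for $v\le\tau$ and $a\ge0$. In particular, $K\bar\Phi(t')\le CL$.

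We discard three events.

1. No $u_j$ reaches $t$. By (5), this has probability at most $\varepsilon$.
2. Some class with $\alpha_j>1/(4\tau\sqrt L)$ has $\max(u_j,z_j)\ge t'$. There are at most $12\varepsilon\sqrt LK$ such classes, so the probability is at most $C\varepsilon L^{3/2}$.
3. Some other class has $\max(u_j,z_j)\ge t'$ and $|u_j-z_j|>4\alpha_j\sqrt L$. The sum and difference of $u_j,z_j$ are independent, and the difference has standard deviation at most $\alpha_j$. With $\xi\sim N(0,1)$, the probability for one class is at most $2\bar\Phi(t')\,\mathbb E[e^{|\xi|};|\xi|>4\sqrt L]\le\varepsilon\bar\Phi(t')$. The total is at most $C\varepsilon L$.

Outside these events, suppose $i=\arg\max u$ differs from $j=\arg\max z$. Then $z_j\ge z_i\ge t-1/\tau$. Hence

$$u_i,u_j\ge t',\qquad|u_i-u_j|\le4\sqrt L(\alpha_i+\alpha_j). \tag{14}$$

Let $\rho=\langle w_i,w_j\rangle$. The variables $(u_i+u_j)/2$ and $u_i-u_j$ are independent, with variances $(1+\rho)/2$ and $2(1-\rho)$. If $|\rho|\le\tau^{-2}$, then (14) has probability at most

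$$C\tau^{-1}e^{-t'^2}\sqrt L(\alpha_i+\alpha_j)\le C\tau K^{-2}L^{5/2}(\alpha_i+\alpha_j).$$

These bounds sum to at most $C\varepsilon L^{5/2}$.

There are at most $\kappa^2\tau^4K$ other pairs. For each, (14) has probability at most $\exp(-t'^2/(2-1/\kappa))\le K^{-1-1/(3\kappa)}$. Their total is at most $\varepsilon$. □

### B.5 PROOF OF THEOREM 2 AND COROLLARY 1

*Proof.* Take $B=(dK)^C\exp(CL^3/\varepsilon)$ large enough to exceed the sum of the two costs by at least 1. Use $Q=\lceil KB^2\rceil$ rounds with step size $B^{-2}$.

In each round, compute an estimate $\hat G$ of $G_{\rm co}+G_{\rm fi}$ with Frobenius error at most $1/(2\kappa\sqrt K)$ and failure probability at most $1/(100Q)$. The total number of examples and operations is $\mathrm{poly}(B)$. Suppose all estimates succeed.

Since $\|W-A\|_F\le2\kappa\sqrt K$, Lemmas 2 and 3 give $\langle\hat G,W-A\rangle\ge-3$ in every round. They give $\langle\hat G,W-A\rangle\ge18$ whenever $\mathrm{dist}(A,W)>\theta$.

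Clipping singular values is the projection onto a convex set that contains $W$. As in Zinkevich (2003), the next iterate $A^+$ therefore satisfies

$$\|A^+-W\|_F^2\le\|A-W\|_F^2-2B^{-2}\langle\hat G,W-A\rangle+B^{-2}.$$

The initial squared distance is $K$. Summing over the rounds gives $\sum\langle\hat G,W-A\rangle\le Q$. So at most $4Q/21$ iterates are farther than $\theta$ from $W$.

Each of the other iterates is within $2\theta$ of a majority. Conversely, any iterate within $2\theta$ of a majority is within $3\theta$ of $W$. Lemma 4 now proves Theorem 2.

For Corollary 1, let $C$ be the constant of Theorem 2, suppose $n\ge(dK)^{2C}$, and take $\varepsilon=2C(\log\log n)^3/\log n$. Then $K^{-c}\le\varepsilon\le1/\tau$ and $L\le\log\log n$. Each of the two factors in the sample bound is at most $\sqrt n$. This gives the upper bound, and the lower bound is Theorem 1. □

## C PROOFS OF THE LOWER BOUNDS

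### C.1 PROOF OF PROPOSITION 1

*Proof.* Let $W$ have orthonormal rows. Let $O\ne I$ be a rotation of $\mathbb R^K$ that fixes the all-ones vector $\mathbf 1$ and satisfies $\|O-I\|_{\rm op}\le1/(3K^{3/2})$. Put $W'=OW$.

If $\Delta=\max u-\min u$, then $\|Ou-u\|_\infty\le\Delta/(3K)$. The widest gap between consecutive logits is at least $\Delta/(K-1)$. So the classes below that gap are the least relevant ones under both matrices. Naming one of them uniformly is monotone for both.

If the two classifiers agreed almost everywhere, $O$ would preserve each cone $\{u:u_j=\max u\}$. It would then fix the Gaussian barycenter of that cone, which is a nonzero multiple of $e_j-\mathbf 1/K$. This forces $O=I$, a contradiction. □

### C.2 PROOF OF THEOREM 1

*Proof.* Let $v,\xi\in\mathbb R^K$ be two disjoint blocks of coordinates of $x$. Put $m=\lceil C\log n\rceil$ for a large absolute constant $C$, and $\lambda=1/(m\tau)$. Consider the two models

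$$u^\pm=(v\pm\lambda\xi)/\sqrt{1+\lambda^2}.$$

Both have orthonormal prototypes.

**The rankings almost always share a split.** Let $c_0$ be a small absolute constant. For large $K$, there is $t_0\in[\tau/2,\tau]$ with $K\lambda\varphi(t_0)=c_0$. Put $t_\ell=t_0+\ell\lambda$ for $1\le\ell\le m$. Say that class $j$ *crosses* $t_\ell$ if $|v_j-t_\ell|\le\lambda|\xi_j|$. Let $X_j\le2|\xi_j|+1$ be the number of thresholds that it crosses.

For every real $a$, we have $\varphi(t_0+a)\le\varphi(t_0)e^{-t_0a}$. Since $t_0\lambda\le1$, the probability of crossing a given threshold, conditional on $\xi_j$, is at most $2\lambda|\xi_j|\varphi(t_0)e^{|\xi_j|}$. For small $c_0$, this gives

$$\mathbb Ee^{X_j}-1\le m\lambda\varphi(t_0)\,\mathbb E\big[2|\xi_j|e^{3|\xi_j|+1}\big]\le\frac m{2K}.$$

The $X_j$ are independent, so $\Pr(\sum_jX_j\ge m)\le e^{-m/2}$.

Outside this event, some $t_\ell$ is crossed by no class. For the first such threshold, $S=\{j:v_j<t_\ell\}$ consists of the $|S|$ least relevant classes in both models. It is empty with probability at most $2^{-K}$. It contains every class with probability at most

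$$\exp\!\big(-K\bar\Phi(t_0+1/\tau)\big)\le\exp\!\big(-K\varphi(t_0+2/\tau)/\tau\big)\le\exp(-e^{-3}c_0m).$$

For large $C$, a nonempty proper set $S$ therefore exists except with probability $1/(4n)$.

Let both annotators name a uniform element of $S$ when it is nonempty and proper. Otherwise, let each name the least relevant class of its own model. Both are monotone with $p_y=0$. To obtain strict monotonicity, mix in a strictly monotone annotator having $p_y=0$, with weight $1/(4n)$. In either case, the two laws of the sample have total variation distance at most $1/2$.

**The classifiers differ.** Let $i$ and $j$ index the largest and second largest coordinates of $v$. A class that maximizes both $v+\lambda\xi$ and $v-\lambda\xi$ also maximizes $v$, so it must be $i$. The classifiers therefore differ whenever $v_i-v_j\le\lambda$ and $\xi_j-\xi_i>1$.

For large $K$, we have $v_j\ge\tau/2$ with probability at least $1/2$. Given $v_j=a\ge\tau/2$, the first condition has probability

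$$1-\frac{\bar\Phi(a+\lambda)}{\bar\Phi(a)}\ge1-e^{-a\lambda}\ge\frac1{4m}.$$

Given $v$, the second condition has probability at least $1/5$. So the classifiers differ with probability at least $1/(40m)$, and no output has error below $1/(80m)$ in both models.

By the total variation bound, the learner's probabilities of attaining such an error in the two models sum to at most $3/2$. In one of the models, it therefore has error at least $1/(80m)\ge c/\log n$ with probability at least $1/4$. □
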